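# Error Rates for One-Dimensional Signal Restoration Based on the Hybrid Total-Variation-Type Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far an edge detector can improve the hybrid of the ROF and LLT models. The data are $n$ samples of a periodic, piecewise smooth, one-dimensional signal in standard Gaussian noise. The jumps are separated and bounded below in size, and the detector is $1/(1+\varrho|\nabla G_\sigma*y|^p)$ with $\sigma\le n/10$. For $0\le p\le1$, which includes the model of Shi, Pang, and Yang, the best worst-case mean squared error equals the ROF rate $n^{-2/3}$ up to one logarithmic factor. For $1<p\le12/5$ its exact order is $n^{-(12+2p)/21}(\log n)^{2p/21}$. The minimax order $n^{-4/5}$ is attained if and only if $p>12/5$. The lower bounds for $p\le12/5$ hold on one fixed sawtooth signal, even when $\varrho$ and the two regularization parameters are chosen with knowledge of the signal and the noise.

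## 1. Introduction

A denoising model has to remove noise from smooth regions without destroying edges. For an observation $y$, the ROF model [1]

$$\min_u \frac\beta2\|u-y\|_{L^2}^2+\int|\nabla u| \tag{1.1}$$

keeps edges but turns slopes into staircases. The LLT model [2]

$$\min_u \frac\beta2\|u-y\|_{L^2}^2+\int|\nabla^2u| \tag{1.2}$$

restores slopes well but blurs edges. Many combinations of the two have therefore been proposed; see, for example, [3–5]. Following Li et al. [5], Shi, Pang, and Yang [6] balance the two terms by an edge detector:

$$\min_u \frac\beta2\|u-y\|_{L^2}^2+\int(1-g)|\nabla u|+\int g|\nabla^2u|,\qquad g=\frac1{1+\varrho|\nabla G_\sigma*y|^p}. \tag{1.3}$$

Here $G_\sigma$ is a Gaussian kernel, and the weights are placed as in [6, Section 4]. They take $p=1$ and report a smaller mean squared error (MSE) than for (1.1), (1.2), or a constant convex combination. The choice $p=2$ gives the function of Perona and Malik [7] with the presmoothing of Catté et al. [8].

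We ask how large this advantage can be. In one dimension, with $n$ samples, the ROF model has MSE $O(n^{-2/3})$ on signals of bounded variation. The LLT model has MSE $O(n^{-4/5})$ when the derivative has bounded variation, which excludes jumps [9, 10]. An ideal hybrid would keep the rate $n^{-4/5}$ in the presence of jumps. The risk bounds in [9–12] concern penalties that do not depend on the data, and the fine analysis of weighted total variation in [13] is deterministic. We know of no earlier error rate for (1.3) in this setting. The closest results in spirit are those of Arias-Castro and Donoho on median filters [14] and of Maleki et al. on nonlocal means [15], which show that these edge-preserving methods have suboptimal rates.

We study the discrete periodic version of (1.3) in one dimension, with unit noise variance, $\sigma\le n/10$, and a separate parameter for each regularization term. On piecewise smooth signals whose jumps are separated and bounded below in size, we prove that the best worst-case MSE is $n^{-r(p)+o(1)}$, where

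$$r(p)=\begin{cases}2/3,&0\le p\le1,\\ (12+2p)/21,&1\le p\le12/5,\\ 4/5,&p\ge12/5.\end{cases} \tag{1.4}$$

Thus the power used in [6] is exactly the largest one that gives no polynomial gain over the ROF model. For $p>1$ our bounds match up to constants.

The following heuristic explains (1.4). A second-order weight $b$ blurs a unit jump at a total squared error of about $b^{1/2}$, and it leaves a noise error of about $nb^{-2/3}$. The smoothed gradient has size $1/\sigma$ at a jump and $1/n+\sigma^{-3/2}$ on a noisy slope. The ratio is at most $n^{1/3}$, so the weights at these two places differ by a factor of at most $n^{p/3}$. Balancing gives the total error $n^{(9-2p)/21}$, which equals the ROF error $n^{1/3}$ at $p=1$. A proof must also rule out that the first-order weight, which depends on the noise, cancels that noise or sharpens the jump.

Section 2 fixes the model and the signal class. Section 3 gives the lower bound. Section 4 gives the upper bound and compares the related models. Section 5 discusses the scope of the results, and the proofs are in the appendices.

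## 2. Notations and Definitions

Vectors are indexed by the integers modulo $n$, and intervals are sets of consecutive indices. We write $\|\cdot\|$ for the Euclidean norm and set

$$(Du)_i=u_{i+1}-u_i,\qquad (D^2u)_i=(Du)_i-(Du)_{i-1},\qquad D^3=DD^2.$$

The symbols $\operatorname{avg}_I$ and $\operatorname{osc}_I$ denote the average and the oscillation over $I$. Positive constants $c,C$ may change from line to line. They depend at most on $p$ and on the constant $A$ below, and $n$ is always large in terms of these.

**Definition 2.1.** For $A\ge1$, the class $\mathcal F_A$ consists of the left-continuous $1$-periodic functions $f$ whose derivative on the circle is $\varphi\,dx+\sum_jh_j\delta_{x_j}$, where

$$\sup|\varphi|+\operatorname{Var}\varphi\le A,\qquad A^{-1}\le|h_j|\le A,\qquad \operatorname{dist}(x_j,x_k)\ge A^{-1}\quad(j\ne k).$$

Here $\operatorname{Var}$ is the total variation, and the sum may be empty. We observe $y_i=f_i+\xi_i$, where $f_i=f(i/n)$ and the $\xi_i$ are independent standard Gaussian variables. The *sawtooth* is the member of $\mathcal F_A$ given by $f(x)=x$ on $(0,1]$.

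**Definition 2.2.** For $0<\sigma\le n/10$, set

$$s=\max(\sigma,1),\qquad \nu=s^{-3/2}\sqrt{\log n},\qquad G_i=\frac1s\sum_{m\in\mathbb Z}e^{-(i+mn)^2/(2\sigma^2)}.$$

For $p,\lambda_1,\lambda_2\ge0$ and $\varrho\in[0,\infty]$, set

$$d_i=|(DG*y)_i|,\qquad g_i=\frac1{1+\varrho d_i^p},\qquad a_i=\lambda_1(1-g_i),\qquad b_i=\lambda_2g_i,$$

with $d_i^0=1$, and with $g\equiv0$ if $\varrho=\infty$. The restored signal and its error are

$$u=\arg\min_v\ \frac12\|v-y\|^2+\sum_ia_i|(Dv)_i|+\sum_ib_i|(D^2v)_i|,\qquad e=u-f. \tag{2.1}$$

**Remark 2.3.** The normalization of $G$ is absorbed by $\varrho$. Since $\lambda_1$ and $\lambda_2$ are free, (2.1) covers (1.3) for every mesh size. It contains the ROF model ($\varrho=\infty$), the LLT model ($\varrho=0$), and all constant combinations ($p=0$).

The weight $a_i$ is a nondecreasing function of $d_i$. Also $b_i=H(d_i)$, where $H(t)=\lambda_2/(1+\varrho t^p)$ satisfies

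$$H(t')\le H(t)\le(t'/t)^pH(t')\qquad(0<t\le t'). \tag{2.2}$$

**Remark 2.4.** The kernel $G$ is even, and it is nonincreasing on $[0,n/2]$ by Jacobi's triple product formula. Its mass $\gamma=\sum_iG_i$ lies in $[1,2.6]$. Comparing differences with derivatives of the Gaussian gives

$$G_i\le\frac Cs e^{-i^2/(2s^2)}\ \ (|i|\le n/2),\qquad \|D^kG\|\le Cs^{-k-1/2}\ \ (0\le k\le3), \tag{2.3}$$

as well as $\|DG\|_1\le C/s$ and $\|DG\|_\infty\le C/s^2$. Since $G_0-G_{\lceil2s\rceil}\ge c/s$, the Cauchy–Schwarz inequality gives $\|DG\|\ge cs^{-3/2}$.

By Gaussian tail bounds, there is an absolute constant $C_0\ge1$ such that the event $\Omega$ defined by

$$\|D^kG*\xi\|_\infty\le C_0\nu s^{1-k}\ \ (0\le k\le3),\qquad \Big|\sum_{i\in I}\xi_i\Big|\le C_0\sqrt{|I|\log n}\ \text{ for all intervals }I \tag{2.4}$$

has probability at least $1-n^{-5}$.

**Definition 2.5.** The *cost* of an interval $I=[x,x')$, and the least cost within an interval $J$, are

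$$Q(I)=\operatorname{avg}_Ia+\frac{b_x+b_{x'}}{|I|},\qquad \kappa(J)=\min\{Q([x,x')):x<x',\ x,x'\in J\}.$$

## 3. The Lower Bound

Throughout this section $f$ is the sawtooth, $0\le p\le12/5$, and $\sigma\in(0,n/10]$ is deterministic. We have

$$DG*y=\frac\gamma n-G+DG*\xi. \tag{3.1}$$

Since $n/\sigma\ge10$, direct evaluation gives

$$\frac\gamma n-G_i\ge\frac1{2n}\quad\Big(\frac n3\le i\le\frac{2n}3\Big),\qquad G_i-\frac\gamma n\ge\frac{0.6}s\quad\Big(\sigma\ge1,\ |i|\le\frac s2\Big). \tag{3.2}$$

### 3.1. The Optimality Conditions and the Detector

We first express the optimality conditions through interval costs. For a single regularization term, related conditions appear in [9, 13].

**Lemma 3.1.** *There is a vector $W$ with $W_i-W_{i-1}=e_i-\xi_i$ that has the following properties.*

*(i) $|\operatorname{avg}_IW|\le Q(I)$ for every interval $I$.*

*(ii) $\operatorname{avg}_IW=-Q(I)$ if $I$ is a connected component of $\{Du<-t\}$ for some $t\ge0$.*

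*(iii) Let $J=[j,j+5\ell]\subset[1,n]$. Suppose that $\sum_Je_i^2<\ell^3/(12n^2)$ and that any $\ell$ consecutive points of $J$ include one with $b_i\le B$. Then $u$ is not constant, and*

$$\min_JW\le\kappa(J)\le\max_JW+\frac{4B}\ell.$$

The next lemma shows that noise triggers the detector in every long interval.

**Lemma 3.2.** *Let $\ell\le n$ be an integer with $N:=\ell/(s\sqrt{\log n})\ge(\log n)^{7/5}$. With probability at least $1-n^{-5}$, every interval of $\ell$ points contains an index with $d_i\ge cs^{-3/2}\sqrt{\log N}$.*

### 3.2. The Conflict between the Edge and the Slope

An accurate restoration of the jump forces the second-order weights to be small.

**Lemma 3.3.** *Let $\bar p=\max(p,1)$ and $n^{1/6}\le E\le n^{1/3}$. With probability at least $1-2n^{-5}$, every triple $(\lambda_1,\lambda_2,\varrho)$ for which $\|e\|^2\le E$ satisfies*

$$H(1/s)\le CE^2\quad\text{if }s\ge n^{7/20},\qquad H(\nu)\le CE^2n^{3\bar p/10}\quad\text{if }s<n^{7/20}.$$

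We also need to know that small second-order weights leave noise on the slope. This is not automatic. If $b=0$ and $u$ increases on an interval, the optimality condition there reads $e_i-\xi_i=a_i-a_{i-1}$. A weight that followed the partial sums of $-\xi$ could thus cancel the noise. The next lemma shows that the detector cannot produce such a weight.

**Lemma 3.4.** *There are absolute constants $c,C_1>0$ with the following property. Put $\Lambda=C_1\sqrt{\log n}$, and let $\ell\in[n^{2/3},n^{9/10}]$ be an integer with $\ell\ge\Lambda s$ or $\ell\le s/\Lambda$. With probability at least $1-n^{-4}$, the following holds for all $(\lambda_1,\lambda_2,\varrho)$. If every interval of $\ell$ points in $[n/3,2n/3]$ contains an index with $b_i\le\ell^{3/2}$, then*

$$\|e\|^2\ge cn/\ell.$$

Combining these lemmas gives the main result.

**Theorem 3.5.** *Let $f$ be the sawtooth and $0\le p\le12/5$. There are $c>0$ and $n_0$, depending only on $p$, such that for each $n\ge n_0$ and each $\sigma\in(0,n/10]$, with probability at least $1-n^{-3}$,*

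$$\inf_{\lambda_1,\lambda_2,\varrho}\frac{\|u-f\|^2}n\ge\begin{cases}c\,n^{-2/3}(\log n)^{-1},&0\le p\le1,\\ c\,n^{-(12+2p)/21}(\log n)^{2p/21},&1<p\le12/5.\end{cases} \tag{3.3}$$

**Remark 3.6.** The infimum is taken after the noise is drawn, so (3.3) covers parameters tuned by comparison with the true signal. By a union bound, $\sigma$ may also be tuned in this way over any fixed list of $n^2$ values. The probability is then at least $1-1/n$.

## 4. The Upper Bound and Some Comparisons

### 4.1. Parameters That Attain the Rate

Define

$$E_n=\begin{cases}n^{1/3},&0\le p\le1,\\ n^{3/7}(\log n/n)^{2p/21},&1<p\le12/5,\\ n^{1/5},&p>12/5.\end{cases} \tag{4.1}$$

For $p\le1$ we use the ROF model, with $\varrho=\infty$ and $\lambda_1=n^{1/3}$. For $p>1$ we take

$$\sigma=n^{2/3}(\log n)^{1/3},\qquad \lambda_1=n^{1/4},\qquad \lambda_2=(n/E_n)^{3/2},\qquad \varrho=\delta^{-p}, \tag{4.2}$$

where $\delta=(3A+C_0+1)\,\sigma^{-1}(E_n^2/\lambda_2)^{1/p}$.

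The following lemma is a form of the standard estimate behind the rates in [9]. We include a proof for completeness.

**Lemma 4.1.** *Let $k\in\{1,2\}$, $\mu>0$, and let $I$ be an interval. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le C(1+|I|\mu^{-2/(2k-1)})$ such that, for all $v$,*

$$\sum_I\xi_iv_i\le\Gamma+\frac1{16}\sum_Iv_i^2+\mu\sum_I|(D^kv)_i|.$$

**Theorem 4.2.** *For every $p\ge0$ and $A\ge1$, the above parameters give*

$$\sup_{f\in\mathcal F_A}\mathbb E\|u-f\|^2\le CE_n.$$

Every estimator has worst-case MSE at least $cn^{-4/5}$ on $\mathcal F_A$. This classical bound follows from Assouad's lemma, applied to disjoint smooth bumps of width $n^{-1/5}$ and height $cn^{-2/5}$ [16, Chapter 2]. Together with Theorems 3.5 and 4.2, it gives the following result.

**Corollary 4.3.** *Let $R_n(p)$ be the infimum of $\sup_{f\in\mathcal F_A}n^{-1}\mathbb E\|u-f\|^2$ over deterministic $\lambda_1,\lambda_2,\varrho$ and $\sigma\in(0,n/10]$. Then*

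$$\frac{c\,n^{-2/3}}{\log n}\le R_n(p)\le Cn^{-2/3}\quad(0\le p\le1),\qquad \frac{cE_n}n\le R_n(p)\le\frac{CE_n}n\quad(p>1).$$

*In particular, $R_n(p)=O(n^{-4/5})$ if and only if $p>12/5$.*

### 4.2. Comparison of the Related Models

For $p=2$, the hybrid model has MSE of order $n^{-16/21}(\log n)^{4/21}$. Both regularization terms are needed for this rate.

**Theorem 4.4.** *Let $f$ be the sawtooth, $p=2$, and $\sigma\in(0,n/10]$. With probability at least $1-n^{-3}$,*

$$\inf_{\lambda_2=0,\ \lambda_1,\varrho}\frac{\|u-f\|^2}n\ge\frac{c\,n^{-2/3}}{\log n},\qquad \inf_{\lambda_1=0,\ \lambda_2,\varrho}\frac{\|u-f\|^2}n\ge c\,n^{-26/35}.$$

Table 1 collects the results.

**Table 1:** The exponent $r$ in the best worst-case MSE $n^{-r+o(1)}$ on $\mathcal F_A$.

| Model | Exponent |
|---|---|
| ROF, or the best constant combination of ROF and LLT | $2/3$ |
| Hybrid with $p=1$, as in [6] | $2/3$ |
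| Weighted LLT alone with $p=2$ | at most $26/35\approx0.743$ |
| Hybrid with $p=2$ | $16/21\approx0.762$ |
| Hybrid with $p>12/5$ | $4/5$ (minimax) |

## 5. Concluding Remarks

In the setting studied here, tuning the model of [6] improves the worst-case rate of the ROF model by at most a logarithmic factor. Replacing the power $1$ in the detector by $3$ gives the minimax rate, and the minimization problem remains convex and of the same form.

The results are one-dimensional and asymptotic, so they do not conflict with the gains on images reported in [6]. The upper bounds for $p>1$ use the ratio $\lambda_2/\lambda_1$ in (4.2), and their proof uses the separation and minimal size of the jumps. We have not closed the logarithmic gap for $p\le1$.

## Appendices

### A. Proof of Lemma 3.1

*Proof.* The optimality condition of (2.1) provides $\alpha_i\in a_i\,\partial|\cdot|((Du)_i)$ and $\beta_i\in b_i\,\partial|\cdot|((D^2u)_i)$ such that

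$$\langle\xi-e,v\rangle=\langle\alpha,Dv\rangle+\langle\beta,D^2v\rangle\quad\text{for all }v. \tag{A.1}$$

Set $W_i=\alpha_i+\beta_i-\beta_{i+1}$. The right side of (A.1) equals $\langle W,Dv\rangle$, so $W_i-W_{i-1}=e_i-\xi_i$. For $I=[x,x')$,

$$\sum_IW_i=\sum_I\alpha_i+\beta_x-\beta_{x'}, \tag{A.2}$$

which proves (i).

If $I$ is a component of $\{Du<-t\}$, then $\alpha=-a$ on $I$. Moreover $(D^2u)_x<0<(D^2u)_{x'}$, so $\beta_x=-b_x$ and $\beta_{x'}=b_{x'}$. This proves (ii).

For (iii), note that if $De\le-t\le0$ on $[k,k+m)$, then

$$\sum_{i=k}^{k+m}e_i^2\ge\frac1{2(m+1)}\sum_{i,i'=k}^{k+m}(e_i-e_{i'})^2\ge\frac{t^2m^3}{12}. \tag{A.3}$$

Since $Df=1/n$ on $[1,n)$, the hypothesis on $e$ therefore gives $k\in[j+2\ell,j+3\ell)$ with $(Du)_k>0$.

Choose $z$ among the first $\ell$ points of $J$ and $z'$ among the last $\ell$ points, with $b_z,b_{z'}\le B$. Let $I=[x,x')$ be the component of $\{Du>0\}\cap[z,z')$ containing $k$. Then $\alpha=a$ on $I$. If $x>z$, then $\beta_x=b_x$. If $x=z$, then $|I|\ge\ell$ and $\beta_x\ge b_x-2B$. The same alternatives hold for $-\beta_{x'}$. By (A.2),

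$$\max_JW\ge\operatorname{avg}_IW\ge Q(I)-4B/\ell\ge\kappa(J)-4B/\ell.$$

The other inequality follows from (i). □

### B. Proof of Lemma 3.2

*Proof.* In the term $DG*\xi$, truncate $DG$ to $|i|\le r:=\lceil10s\sqrt{\log n}\rceil$. By (2.3), this changes every $d_i$ by at most $n^{-30}$, outside an event of probability $n^{-6}$.

An interval of $\ell$ points contains at least $N/30$ indices at mutual cyclic distance greater than $2r$. The truncated noise terms at these indices are independent Gaussian variables, with a common standard deviation $\tau\ge cs^{-3/2}$. Whatever its mean, a Gaussian variable with standard deviation $\tau$ exceeds $\frac\tau2\sqrt{\log N}$ in absolute value with probability at least $N^{-1/4}$. The probability that none of the chosen indices gives such a value is at most $\exp(-N^{3/4}/30)\le n^{-7}$. A union bound over the $n$ intervals finishes the proof. □

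### C. Proof of Lemma 3.3

*Proof.* We work on $\Omega$. If $s<n^{7/20}$, we also work on the event of Lemma 3.2 for the length $\ell_0=\lceil n^{0.36}\rceil$. Let $\|e\|^2\le E$. By (2.4), every interval $J$ satisfies

$$\operatorname{osc}_JW\le2\sqrt{|J|E}. \tag{C.1}$$

*Step 1: a short decreasing component.* Set $w=\lceil100E\rceil$. There are $i\in(-w,0]$ and $j\in[1,w]$ with $|e_i|,|e_j|\le1/10$. Then $u_j-u_i<-1/2$, so $(Du)_k<-1/(4w)$ for some $|k|<w$.

Let $I=[x,x')$ be the component of $\{Du<-1/(4w)\}$ containing $k$. If $I$ contained $[w,3w)$ or $[-3w,-w)$, then (A.3) would give $\|e\|^2\ge w/24>E$. Hence $I\subset[-3w,3w)$. By Lemma 3.1(i), (ii) and (C.1), for any interval $I'$ and any interval $J\supset I\cup I'$,

$$Q(I)-Q(I')\le\operatorname{avg}_{I'}W-\operatorname{avg}_IW\le2\sqrt{|J|E}. \tag{C.2}$$

*Step 2: the case $s\ge n^{7/20}$.* Here $w=o(s)$ and $\nu=o(1/s)$. On $J=[-9w,9w]$, formulas (2.4), (3.1), and (3.2) give

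$$d=G-\gamma/n-DG*\xi=(1+o(1))d_0,\qquad c/s\le d_0\le C/s.$$

On the same interval, $D^2G\le-s^{-3}/2$ and $|D^3G*\xi|=o(s^{-3})$. Thus $d$ is concave on $J$. By (2.2), $b_i=(1+o(1))b_0$ on $J$, uniformly in the parameters.

By concavity, on at least one side of $I$ all values of $d$ in $J$ are at most $\min_Id$. Extend $I$ to that side to obtain $I'$ with $|I'|=2|I|$. Then $\operatorname{avg}_{I'}a\le\operatorname{avg}_Ia$, so

$$Q(I)-Q(I')\ge\frac{b_0}{2|I|}\ge\frac{b_0}{12w}.$$

Now (C.2) gives $b_0\le CE^2$, and (2.2) gives $H(1/s)\le CE^2$.

*Step 3: the case $s<n^{7/20}$.* By Lemma 3.2 and (2.2), every interval of $\ell_0$ points contains an index with $b_i\le B:=CH(\nu)$. Since $1/n\le\nu$, there is an absolute constant $C_2$ with $|d_i-G_i|\le C_2\nu$ for all $i$. In particular $d_i\le C\nu n^{7/40}$, so

$$b_i\ge cBn^{-7\bar p/40}\quad\text{for all }i. \tag{C.3}$$

Suppose first that $G\ge3C_2\nu$ throughout $I$, so that $d\ge2C_2\nu$ on $I$. Set $m=\lceil En^{\bar p/5}\rceil$. Then $n^{11/30}\le m\le n^{0.82}$, and (2.3) gives $d\le2C_2\nu$ on $[m,4m]$. Choose $I'$ with one endpoint in $[m,2m)$ and the other in $[3m,4m)$, with $b\le B$ at both. Again $\operatorname{avg}_{I'}a\le\operatorname{avg}_Ia$. By (C.2) and (C.3),

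$$\frac{cBn^{-7\bar p/40}}E-\frac{2B}m\le C\sqrt{mE}\le CEn^{\bar p/10}.$$

The second term on the left is negligible compared with the first. Hence $B\le CE^2n^{11\bar p/40}$.

Suppose instead that $G<3C_2\nu$ at some point of $I$. By the monotonicity of $G$, this also holds at $x$ or at $x'$. At that endpoint $b\ge cB$, so $\operatorname{avg}_IW=-Q(I)\le-cB/E$. Apply Lemma 3.1(iii) with $\ell=\lceil3(n^2E)^{1/3}\rceil$ and $J=[1,1+5\ell]$. Since $\kappa(J)\ge0$, it gives $\max_JW\ge-4B/\ell$. By (C.1),

$$\frac{cB}E-\frac{4B}\ell\le C\sqrt{\ell E}.$$

Since $E=o(\ell)$, we obtain $B\le Cn^{1/3}E^{5/3}\le CE^2n^{5/18}$.

Both bounds on $B$ are at most $CE^2n^{3\bar p/10}$. □

### D. Proof of Lemma 3.4

*Proof.* Fix an integer $K\ge24$ so large that $\varepsilon=92/\sqrt K$ satisfies $(24\varepsilon^2)^{1/8}\le1/4$. Set $L=K\ell$ and $M=\lfloor n/(4L)\rfloor\ge cn^{1/10}$. Choose $M$ disjoint *cells* $[x_k,x_k+L]$ in $[n/3,2n/3]$. Each cell has two *windows* and a normalized noise sum:

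$$J_k=[x_k,x_k+5\ell],\qquad J_k'=[x_k+L-5\ell,x_k+L],\qquad X_k=\frac1{\sqrt L}\sum_{x_k<i\le x_k+L}\xi_i.$$

Call a cell *quiet* if, in both windows, all partial sums of $\xi$ starting just after the left endpoint have absolute value at most $20\sqrt\ell$. By Kolmogorov's inequality, the cells are independently quiet with probability at least $39/40$.

We work on the event that $\Omega$ holds, that at least $3M/4$ cells are quiet, and that $n^{-10}\le d_i\le n$ for all $i$. By Hoeffding's inequality and the bound $\|DG\|\ge cn^{-3/2}$, this event has probability at least $1-2n^{-5}$.

Suppose that some triple satisfies the hypothesis on $b$ and has $\|e\|^2\le M/(4K)$. It suffices to show that this happens with probability at most $n^C2^{-M}$.

*Step 1: the weights must predict the noise.* At least $M/2$ cells are quiet and satisfy $\sum e_i^2\le1/K$ over the cell. In such a cell, any sum of at most $L$ values of $e$ is at most $\sqrt\ell$ in absolute value. Thus $\operatorname{osc}_JW\le41\sqrt\ell$ for either window $J$. Lemma 3.1(iii), with $B=\ell^{3/2}$, then gives $|\kappa(J)-W_i|\le45\sqrt\ell$ for all $i\in J$. Summing the increments of $W$ across the cell, we obtain

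$$|X_k-Z_k|\le\frac{91}{\sqrt K},\qquad Z_k:=\frac{\kappa(J_k)-\kappa(J_k')}{\sqrt L}. \tag{D.1}$$

*Step 2: reduction to polynomially many parameters.* Set $t=\varrho/(1+\varrho)\in[0,1]$, $\mu_1=\lambda_1t$, and $\mu_2=\lambda_2(1-t)$. Then

$$a_i=\frac{\mu_1d_i^p}{1-t+td_i^p},\qquad b_i=\frac{\mu_2}{1-t+td_i^p}. \tag{D.2}$$

Since $u$ is not constant, Lemma 3.1(ii) gives $\min W\le0$. The oscillation of $W$ over the whole circle is at most $2n$. Hence $\kappa(J_k)\le3n$ in the cells of Step 1. On the other hand, $a_i\ge\mu_1n^{-32}$ and $b_i\ge\mu_2n^{-5}$ for all $i$. It follows that

$$\theta=(\mu_1,\mu_2,t)\in\Theta:=[0,n^{40}]^2\times[0,1].$$

Regard $Z_k=Z_k(\theta,d)$ as a function of $\theta\in\Theta$ and of the values $d_i\in[n^{-11},n^2]$ on the windows. By (D.2) and the definition of $\kappa$, it is $n^{C_3}$-Lipschitz in the maximum norm, for an absolute constant $C_3\ge1$. Fix an $n^{-C_3-11}$-net $\Theta'$ of $\Theta$ with at most $n^C$ points.

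*Step 3: the detector misses part of the noise.* We construct a subspace $V\subset\mathbb R^n$, with orthogonal projection $P_V$, that has two properties.

(a) On $\Omega$, the vector $\tilde d=|DG*(f+P_V\xi)|$ differs from $d$ by at most $n^{-C_3-11}$ on all windows.

(b) For each set $S$ of $\lceil M/2\rceil$ cells there is a subspace $U_S\subset\mathbb R^S$, of dimension at least $M/4$, such that the projection of $(X_k)_{k\in S}$ onto $U_S$ is conditionally Gaussian given $P_V\xi$, with covariance $\tau^2\mathrm{Id}$ and $\tau^2\ge1/2$.

If $\ell\ge\Lambda s$, let $V$ consist of the vectors vanishing on all the intervals $(x_k+6\ell,x_k+L-6\ell]$. These intervals are at distance at least $\ell$ from the windows. By (2.3), the error in (a) is at most $n^2\exp(-\Lambda^2/4)$. Property (b) holds with $U_S=\mathbb R^S$ and $\tau^2=1-12/K$.

If $\ell\le s/\Lambda$, let $V$ consist of the real trigonometric polynomials with frequencies $|j|\le M/10$, so that $\dim V\le M/4$. By Poisson summation, convolution with $G$ has multiplier at most $C\exp(-2\pi^2s^2j^2/n^2)$ for $|j|\le n/2$. Since $sM/n\ge\Lambda/(5K)$, the error in (a) is at most $n^2\exp(-c\Lambda^2/K^2)$. Property (b) holds with $\tau=1$ and

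$$U_S=\Big\{z\in\mathbb R^S:\sum_{k\in S}z_k\mathbf 1_{(x_k,x_k+L]}\perp V\Big\}.$$

In both cases (a) holds once $C_1$ is large enough.

*Step 4: the union bound.* By (D.1), Step 2, and (a), there are $\theta'\in\Theta'$ and a set $S$ of $\lceil M/2\rceil$ cells such that

$$|X_k-Z_k(\theta',\tilde d)|\le\varepsilon\quad(k\in S). \tag{D.3}$$

Fix $\theta'$ and $S$, and condition on $P_V\xi$, which determines $\tilde d$. Then (D.3) confines the Gaussian vector in (b) to a fixed ball of radius $\varepsilon\sqrt M$. Such a ball has the largest probability when it is centered at the mean. With $r=\dim U_S\ge M/4$, the Chernoff bound shows that this probability is at most

$$\mathbb P(\chi_r^2\le8\varepsilon^2r)\le(24\varepsilon^2)^{r/2}\le4^{-M}.$$

There are at most $n^C2^M$ pairs $(\theta',S)$, which gives the required bound. □

### E. Proof of Theorem 3.5

*Proof.* In each case below we choose a deterministic $\ell$ admissible in Lemma 3.4. We work on $\Omega$ and on the events of Lemmas 3.2–3.4 that are used. Their intersection has probability at least $1-n^{-3}$. By a *block* we mean an interval of $\ell$ points in $[n/3,2n/3]$.

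By (2.4), (3.1), and (3.2), the average of $DG*y$ over a block is at least $1/(2n)-C_0\nu\min(1,2s/\ell)$. Hence every block contains an index with $d_i\ge1/(4n)$, provided that

$$\nu\min(1,2s/\ell)\le\frac1{4C_0n}. \tag{E.1}$$

*Case 1: $0\le p\le1$.* Set $\ell_1=\lceil n^{2/3}\rceil$ and $\ell_2=\lceil\Lambda^2\ell_1\rceil$. Take $\ell=\ell_2$ if $s\le\Lambda\ell_1$, and $\ell=\ell_1$ otherwise. We may assume that $\|e\|^2\le E:=n^{1/3}/\log n$.

If (E.1) holds, then $s\ge cn^{2/3}/\log n$. By Lemma 3.3 and (2.2), every block contains an index with

$$b_i\le C(n/s)E^2\le Cn/\log n.$$

If (E.1) fails, then $\nu>1/(4C_0n)$, so $s\le Cn^{2/3}(\log n)^{1/3}$ and $\ell=\ell_2$. Also $2\nu s/\ell_2>1/(4C_0n)$, so $s\le Cn^{2/3}/\log n$. Lemma 3.2 therefore applies with $N\ge c(\log n)^{3/2}$, and every block contains an index with $d_i\ge cs^{-3/2}$. By Lemma 3.3 and (2.2), at this index

$$b_i\le CE^2\max\big(\sqrt s,\ n^{3/10}\sqrt{\log n}\big)=o(n).$$

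In both situations $b_i\le n\le\ell^{3/2}$. Lemma 3.4 gives $\|e\|^2\ge cn/\ell_2\ge cn^{1/3}/\log n$.

*Case 2: $1<p\le12/5$.* Set $\ell_2=\lceil n/E_n\rceil$ and $\ell_1=\lfloor\ell_2/\Lambda^2\rfloor$. With $\eta=(p-1)/21$, formula (4.1) gives

$$n^{2/3+\eta}\le\ell_1\le\ell_2\le n^{9/10},\qquad E_n^2(n/\log n)^{p/3}=(n/E_n)^{3/2}. \tag{E.2}$$

Take $\ell=\ell_2$ if $s\le\ell_2/\Lambda$, and $\ell=\ell_1$ otherwise. We may assume that $\|e\|^2\le E:=\varepsilon E_n$, where the constant $\varepsilon\in(0,1)$ is chosen below.

If $\nu>1/(4C_0n)$, then $s\le Cn^{2/3}(\log n)^{1/3}$ and $\ell=\ell_2$. Lemma 3.2 applies with $N\ge n^{\eta/2}$, so every block contains an index with $d_i\ge c\nu$. By Lemma 3.3 and (2.2), at this index

$$b_i\le CE^2\max\big((s/\log n)^{p/2},\ n^{3p/10}\big)\le CE^2(n/\log n)^{p/3}\le C\varepsilon^2\ell^{3/2}.$$

If $\nu\le1/(4C_0n)$, then (E.1) holds and $s\ge n^{2/3}(\log n)^{1/3}$. Every block then contains an index with $b_i\le CE^2(n/s)^p$. For $\ell=\ell_2$, this is at most $C\varepsilon^2\ell^{3/2}$ by (E.2). For $\ell=\ell_1$ we have $s\ge n^{2/3+\eta}$, and the bound is $o(\ell^{3/2})$.

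The constant $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon^2\le1$. Lemma 3.4 then gives $\|e\|^2\ge cn/\ell_2\ge cE_n$. □

### F. Proof of Lemma 4.1

*Proof.* For a subinterval $J$, let $P_J$ be the orthogonal projection onto polynomials of degree less than $k$ on $J$. Let $M_J$ be the largest absolute value of the $k$-fold partial sums of $\xi-P_J\xi$. We sum by parts $k$ times. The boundary terms vanish by orthogonality, so

$$\sum_J\xi_iv_i\le4\|P_J\xi\|^2+\frac1{16}\sum_Jv_i^2+M_J\sum_J|(D^kv)_i|. \tag{F.1}$$

If $S_J$ is the largest absolute partial sum of $\xi$ on $J$, then $M_J\le|J|^{k-1}(S_J+|J|^{1/2}\|P_J\xi\|)$. By Lévy's inequality,

$$\mathbb P(M_J>\mu)\le C\exp(-c\mu^2/|J|^{2k-1}).$$

Starting from $I$, split an interval into nearly equal halves whenever $M_J>\mu$. The process stops, since $M_J=0$ for $|J|\le k$. Let $\Gamma$ be the sum of $4\|P_J\xi\|^2$ over the final intervals. Summing (F.1) gives the asserted inequality.

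A final interval other than $I$ has a parent $J$ with $M_J>\mu$. Since $\mathbb E\|P_J\xi\|^4\le8$ for every $J$, the Cauchy–Schwarz inequality gives, with $x=\mu^{2/(2k-1)}/|I|$,

$$\mathbb E\Gamma\le C+C\sum_{j\ge0}2^j\exp\big(-c(2^jx)^{2k-1}\big)\le C(1+1/x).\qquad\square$$

### G. Proof of Theorem 4.2

*Proof.* For $p\le1$, comparing $u$ with $f$ in (2.1) gives

$$\tfrac12\|e\|^2\le\langle\xi,e\rangle-\lambda_1\|De\|_1+2\lambda_1\|Df\|_1.$$

Lemma 4.1 yields the known bound $\mathbb E\|e\|^2\le C(\lambda_1+n/\lambda_1^2)\le Cn^{1/3}$.

Now let $p>1$ and write $E=E_n\in[n^{1/5},n^{1/3}]$. By (4.1) and (4.2),

$$\nu=1/n,\qquad \delta\ge(3A+C_0+1)/n,\qquad s\delta\to0.$$

For $f\in\mathcal F_A$ we have $Df=q+\sum_jh_j\mathbf 1_{\{t_j\}}$, where $t_j=\lfloor nx_j\rfloor$ and $\|q\|_\infty+\|Dq\|_1\le A/n$. We first work on $\Omega$.

*Step 1: the weights.* If $t_j$ is the jump nearest to $i$, then (2.3) and (2.4) give

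$$\big|d_i-|h_j|G_{i-t_j}\big|\le\delta.$$

If there is no jump, then $d_i\le\delta$. The set $T_j=\{i:|h_j|G_{i-t_j}\ge2\delta\}$ is an interval centered at $t_j$, with radius between $s$ and $Cs\sqrt{\log n}$.

Put $r=\lceil n^{2/5}\rceil$. Call $[t_j-r,t_j+r]$ a *core*, the two remaining parts of $T_j$ *shoulders*, and the components of the complement of $\bigcup_jT_j$ *plains*. This is a deterministic partition into at most $C$ intervals. We have $c/s\le d\le C/s$ on cores, $d\ge\delta$ on shoulders, and $d\le3\delta$ on plains. Therefore

$$cE^2\le b\le CE^2\ \text{ on cores},\qquad a\ge\lambda_1/2\ \text{ on shoulders},\qquad b\ge c\lambda_2\ \text{ on plains}. \tag{G.1}$$

*Step 2: a comparison signal.* Put $w=\lceil E\rceil$. Obtain $\bar f$ from $f$ by spreading each jump linearly over $w$ steps, so that

$$D\bar f=q+\sum_j\frac{h_j}w\mathbf 1_{[t_j,t_j+w)},\qquad \|\bar f-f\|^2\le CE.$$

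With $v=u-\bar f$, the minimality of $u$ gives

$$\tfrac12\|e\|^2\le CE+\langle\xi,v\rangle+\sum a(|D\bar f|-|Du|)+\sum b(|D^2\bar f|-|D^2u|). \tag{G.2}$$

By (G.1) and $E\ge n^{1/5}$, we have $\sum b|D^2\bar f|\le C\lambda_2/n+CE^2/w\le CE$. Thus the last sum in (G.2) is at most $CE-\sum b|D^2v|$.

*Step 3: the first-order term.* We use an interpolated sign vector, an idea from [12, 17]. Let $\hat z_i$ be the average of $\operatorname{sign}q$ over the indices within distance $s$ of $i$. Then $|D\hat z|\le2/s$. Since the averaging operator is symmetric,

$$\sum(|q|-\hat zq)\le s\|Dq\|_1\le Cs/n.$$

Choose cutoffs $\chi,\chi^j$ with values in $[0,1]$ as follows.

- The cutoff $\chi$ vanishes within distance $s\log n$ of the jumps, equals $1$ beyond distance $2s\log n$, and satisfies $|D\chi|\le1/s$.
- The cutoff $\chi^j$ equals $1$ for $|i-t_j|\le r/2$, vanishes for $|i-t_j|\ge r$, and satisfies $|D\chi^j|\le2/r$.

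Set $z=\chi\hat z+\sum_j\operatorname{sign}(h_j)\chi^j$. Then $|z|\le1$, $z=0$ on shoulders, and $z=\operatorname{sign}D\bar f$ on each $[t_j,t_j+w)$. All terms of the following sum are nonnegative, so

$$\sum a(|D\bar f|-zD\bar f)\le C\lambda_1\frac{s\log n}n\le C. \tag{G.3}$$

Write $a=\lambda_1\psi(d/\delta)$, where $\psi(t)=t^p/(1+t^p)$ satisfies $0\le\psi'(t)\le p\min(1,1/t)$. Where $\chi\ne0$, Remark 2.4 gives $|Dd|\le C/(ns)\le C\delta/s$. On cores, $|Dd|\le C/s^2$ and $d\ge c/s$. Hence $|Da|\le C\lambda_1/s$ wherever $z\ne0$, and

$$\|D(az)\|^2\le C\lambda_1^2(n/s^2+1/r)\le Cn^{1/6}\le CE. \tag{G.4}$$

Use $|Du|\ge|Dv|-|q|$ on shoulders and $|Du|\ge zDu$ elsewhere. With (G.3), (G.4), and a summation by parts, this gives

$$\sum a(|D\bar f|-|Du|)\le C+C\sqrt E\,\|v\|-\frac{\lambda_1}2\sum_{\text{shoulders}}|Dv|.$$

*Step 4: the noise term.* Apply Lemma 4.1 with $k=2$ on cores and plains and with $k=1$ on shoulders, taking for $\mu$ the lower bounds in (G.1). Then (G.2) becomes

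$$\tfrac12\|e\|^2\le CE+C\sqrt E\,\|v\|+\tfrac1{16}\|v\|^2+\Gamma,$$

where

$$\mathbb E\Gamma\le C\Big(1+rE^{-4/3}+\frac{s\sqrt{\log n}}{\lambda_1^2}+n\lambda_2^{-2/3}\Big)\le CE.$$

Since $\|v\|^2\le2\|e\|^2+CE$, we obtain $\|e\|^2\le C(E+\Gamma)$ on $\Omega$.

Finally, comparing $u$ with a constant vector in (2.1) shows that $\|e\|\le C\sqrt n+2\|\xi\|$ always holds. The complement of $\Omega$ therefore contributes $o(1)$ to $\mathbb E\|e\|^2$. □

### H. Proof of Theorem 4.4

*Proof.* If $\lambda_2=0$, then $b=0$. Lemma 3.4, with the length $\ell$ from Case 1 of Appendix E, gives the first bound.

Let $\lambda_1=0$. We may assume that $\|e\|^2\le E:=\varepsilon n^{9/35}$ for a small constant $\varepsilon>0$.

Suppose that $s\le n^{3/5}$, and take $\ell=\lceil n^{26/35}\rceil\ge\Lambda s$. By Lemmas 3.2 and 3.3 and (2.2), every interval of $\ell$ points contains an index with

$$b_i\le CH(\nu)\le CE^2n^{3/5}=C\varepsilon^2n^{39/35}\le\ell^{3/2}.$$

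Lemma 3.4 gives $\|e\|^2\ge cn^{9/35}$.

Suppose that $s>n^{3/5}$. On $\Omega$, formula (3.2) gives $d_i\ge1/(2s)$ for $|i|\le s/2$. By Lemma 3.3, $b_i\le CE^2$ there. Set $m=\lceil n^{12/35}\rceil$ and $M=\lfloor n^{3/5}/(2m)\rfloor$. By sampling translates of a smooth bump of width $m$, choose unit vectors $\phi_1,\dots,\phi_M$ with disjoint supports in $[-s/2+1,s/2-1]$ and with $\|D^2\phi_k\|_1\le Cm^{-3/2}$. Since $\alpha=0$, (A.1) gives

$$|\langle\xi-e,\phi_k\rangle|\le CE^2m^{-3/2}\le C\varepsilon^2\le\tfrac12.$$

With probability at least $1-\exp(-cM)$ we have $\sum_k\langle\xi,\phi_k\rangle^2\ge9M/16$. Bessel's inequality then gives $\|e\|\ge\sqrt M/4$, so again $\|e\|^2\ge cn^{9/35}$.

The excluded events have total probability at most $n^{-3}$. □
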